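\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Distribution-free point registration:\\ minimax rates for rigid and nonparametric transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In unsupervised point registration one observes $n$ points from an unknown distribution in $d$ dimensions and $n$ independent points from its image under an unknown transformation. The aim is to find a transformation that aligns the two distributions. If the distribution is only known to be bounded, it cannot be learned in Wasserstein distance faster than $n^{-1/d}$. We show that it can be registered much faster. For orthogonal transformations and $d\ge3$, the minimax error in the 1-Wasserstein distance is $n^{-3/(2d)}$ up to logarithms, and it is attained in polynomial time.

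Our main result is that nonparametric transformations can be registered at the same rate. For diffeomorphisms of H\"older smoothness $\beta$, with $d\ge4$ and $\beta\ge\max(d,12)$, the minimax error is $n^{-3/(2d+\gamma)}$ up to logarithms, where $\gamma=\max\{0,(d+1)/\beta-1\}$. The lower bound holds for every $\beta>1$. In particular, for $d\ge11$ the rigid rate is attainable if and only if $\beta\ge d+1$. The estimator pools observations along the orbits of approximate symmetries generated by competing transformations.
\end{abstract}

\section{Introduction}

Registration is the task of finding a transformation that carries one point set onto another. It arises in shape analysis, in the alignment of word embeddings, and in the comparison of networks, whose spectral embeddings are defined only up to rotation.

The problem has a paired and an unpaired version. In the paired version, the two sets are shuffled noisy copies of the same points. In the unpaired version, they are independent samples, and only their distributions are related by the transformation. This paper concerns the unpaired version.

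\citet{zhang} reduced unseeded low-rank graph matching to registration, and proposed to estimate the rotation by matching the Laplace transforms of the two distributions. That formulation allows any bounded distribution, whether discrete, continuous or mixed. Its guarantee, however, needs a Sharp Slope Condition whose constants depend on the distribution. Two questions remain. The first is how accurate registration can be under boundedness alone. The paper suggests that its rate $n^{-1/d}$ is tight, because this is the speed at which a sample approaches its population. The second is whether nonparametric transformations can be handled, which the paper names as an open challenge.

We address both questions. A residual of order $n^{-1/d}$ between the two \emph{samples} may indeed remain even when the transformation is known. But the \emph{populations} can be aligned to within $n^{-3/(2d)}$, with no slope condition, and no method does better. This part of the paper adapts ideas from distribution testing.

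The nonparametric answer needs a new idea. One expects the rate to deteriorate with the metric entropy of the class of transformations. Above a critical smoothness it does not: finding an arbitrary smooth deformation is as easy, up to logarithms, as deciding whether the data have been reflected. The reason is that two transformations which both fit the data generate an approximate symmetry of the distribution. If they are close to each other, this symmetry has long orbits, and observations can be pooled along them. The gain from pooling offsets the entropy when $\beta\ge d+1$. A construction with many small vortices shows that below $d+1$ the rate is strictly slower.

\section{Problem formulation}

We observe independent samples
\[
X_1,\ldots,X_n\sim\mu,\qquad Y_1,\ldots,Y_n\sim\nu=T^*_\#\mu,
\]
where $T_\#\mu$ is the law of $T(X)$ for $X\sim\mu$. Both $\mu$ and $T^*$ are unknown, and $T^*$ belongs to a known class $\T$. To avoid boundary effects we place the data in the flat torus $\Omega=\R^d/(4\mathbb{Z})^d$, with distance $|x-y|$. The unit ball embeds isometrically in $\Omega$. The dimension is fixed throughout.

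\begin{definition}[Transformation classes]
In the \emph{rigid} problem, $\mu$ is any distribution on the unit ball and $\T=\mathcal O^d$ is the orthogonal group. In the \emph{smooth} problem, $\mu$ is any distribution on $\Omega$ and $\T=\T_\beta$. This is the class of diffeomorphisms $T$ of $\Omega$ such that $T$ and $T^{-1}$ are $\Lambda$-Lipschitz and every entry of $DT$ has $C^{\beta-1}$ norm at most $\Lambda$. Here $\beta>1$ and $\Lambda\ge2$ are known constants.
\end{definition}

The map $T^*$ is identified only up to the symmetries of $\mu$. We therefore judge an estimator by how well it aligns the populations. With $W_p$ denoting the $p$-Wasserstein distance, the minimax risk is
\[
\mathcal R_p(n,\T)=\inf_{\widehat T}\ \sup_{\mu}\ \sup_{T^*\in\T}\ \ep\,W_p\big(\widehat T_\#\mu,\,T^*_\#\mu\big).
\]
The infimum allows $\widehat T$ to be any measurable map, although our estimators belong to $\T$. If $W_p(T_\#\mu,\nu)$ happens to grow linearly with the distance from $T$ to $T^*$, a bound on this loss also bounds that distance.

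The natural benchmark minimizes the $W_1$ distance between the two empirical distributions over $\T$. By the triangle inequality and \citet{fg}, its risk is $O(n^{-1/d})$ for $d\ge3$.

\section{Related work}

Common registration methods minimize a transport cost \citep{grave,pal}, a kernel discrepancy \citep{tsin,crane} or the negative log-likelihood of a mixture \citep{cpd}. We know of no earlier guarantee that improves on the empirical Wasserstein rate uniformly over bounded distributions. Much of the recent theory treats paired Gaussian points \citep{wang,even,niu}, where the information comes from the shared points.

For nonparametric maps, faster rates are known when the map is the gradient of a convex function \citep{hr}, or when the source distribution is known and uniform \citep{sal}. Gradients of convex functions also underlie unlinked regression in several dimensions \citep{slawski}. We have neither convexity nor a known source.

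The closest work is on testing whether two unknown distributions on $N$ cells are equal. This takes about $N^{2/3}$ samples \citep{batu,valiant,chan}, and \citet{doba} derived from it the exponent $2d/3$ for testing in $W_1$. From this literature we borrow collision statistics, the down-weighting of heavy cells by a pilot sample \citep{dk}, and lower bounds that hide light cells among heavy ones. Testing with error probability $e^{-h}$ takes at least of order $N^{2/3}h^{1/3}$ samples \citep{dgkpp}. A union bound over $\T_\beta$ therefore suggests the exponent $3/(2d+d/\beta)$, which is worse than the rigid exponent for every finite $\beta$. We remove this loss by pooling. The geometric fact behind it, that a map close to the identity has no short nontrivial orbits, is a discrete form of the period bound of \citet{yorke}.

\section{Our method}

We begin with the heuristics. At resolution $\varepsilon$ there are about $\varepsilon^{-d}$ cells. A correct map can be recognized because it produces about $n^2\varepsilon^d$ more collisions between the two samples than a wrong map. The main noise comes from cells of mass about $1/n$. They are too light to be located reliably, and their collision count fluctuates by $\sqrt n$. Equating signal and noise gives $\varepsilon=n^{-3/(2d)}$.

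With $e^h$ candidate maps, the noise grows to $\sqrt{nh}$. Suppose, however, that two candidates $T,T'$ both fit the heavier cells and are within $\delta$ of each other in $C^1$. Then $S=T'\circ T^{-1}$ nearly preserves those cells, and an orbit of $S$ needs about $1/\delta$ steps to close up. We can look along the orbit to locate the heavier cells that $S$ moves, and set them aside. This reduces the variance of the comparison from $n$ to $n\delta$. The entropy of $\T_\beta$ at $C^1$ resolution $\delta$ is $\delta^{-d/(\beta-1)}$. Its product with $n\delta$ stays of order $n$ precisely when $\beta\ge d+1$.

We now define the estimator. Let $\varepsilon$ be the target rate given in Section~\ref{sec:theory}, and let $\ell=\log n$. Split each sample into seven equal batches, numbered $0,\ldots,6$. In this section and in Appendix~\ref{app:upper}, $n$ denotes the batch size, which changes only constants.

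A \emph{scale} is a number $r=2^{-j}\in[\varepsilon,1]$. We suppress the dependence on $r$ in most of the notation. Put
\[
dm=r^{-d}\,dy,\qquad k_x(y)=c_r\,(1+|x-y|/r)^{-d-3},
\]
where $c_r\asymp1$ makes $\int k_x\,dm=1$. In place of the Laplace transform we use the local transforms
\[
F_T=n\int k_{Tx}\,d\mu(x),\qquad G=n\int k_z\,d\nu(z).
\]
Their sample versions from batch $a$ are $\widehat F_T^a=\sum_ik_{TX_i}$ and $\widehat G^a=\sum_ik_{Y_i}$. For a weight $u\ge0$ write $\langle f,g\rangle_u=\int fgu\,dm$. Our discrepancy and its unbiased estimate are
\[
D(T;u)=\langle F_T-G,\,F_T-G\rangle_u,\qquad
\widehat D^a(T;u)=\langle\widehat F_T^a-\widehat G^a,\ \widehat F_T^{a+1}-\widehat G^{a+1}\rangle_u.
\]
The initial weight is $w=1/(\ell+\widehat G^0)$.

In the smooth problem we take $p=1$, set $H=\varepsilon^{-d/\beta}$, and call a scale \emph{fine} if $r\le n^{-1/d}$. In the rigid problem no scale is called fine. Define
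\[
b_r=\sqrt{nH}\quad\text{at fine scales},\qquad
b_r=\frac{n^2(\varepsilon/r)^{2p}}{n+r^{-d}}\quad\text{at all other scales}.
\]

\paragraph{Step 1: screening.}
Let $\N\subset\T$ be a net in uniform distance with mesh $\eta_*=\varepsilon n^{-1/4}$. We use a grid of polynomial size for $\mathcal O^d$ and a maximal $\eta_*$-separated set for $\T_\beta$. Call $T\in\N$ \emph{admissible} if, at each scale, $w\widehat F_T^0\le\ell$ on a fixed $r$-net of $\Omega$ of size $O(r^{-d})$. For a large constant $C_0$, let
\[
\C=\big\{T\text{ admissible}:\ \widehat D^1(T;w)\le\ell^{C_0}b_r\text{ at every scale}\big\}.
\]
If $\C$ is empty, return the identity. In the rigid problem, return any member of $\C$. In the smooth problem, continue.

\paragraph{Step 2: pooling.}
For distinct $T,T'\in\C$ at uniform distance $\eta$, let
\[
L=\big\lfloor\min\{c_0\,\eta^{-(1-1/\beta)},\,H\}\big\rfloor,
\]
where $c_0$ is a small constant. Call the pair \emph{close} if $L\ge1$. For a close pair and a fine scale, put
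\[
S=T'\circ T^{-1},\qquad
\overline G(y)=\frac1L\sum_{j=0}^{L-1}\widehat G^3(S^jy),\qquad
A_{T,T'}=\{\overline G\ge1/H\}.
\]
At each fine scale, start with $U=\{\widehat G^0>\ell\}$. As long as some close pair has $\int_{A_{T,T'}\setminus U}\widehat G^4\,dm>n/H$, add $A_{T,T'}$ to $U$. Since $\int\widehat G^4\,dm=n$, there are at most $H$ additions.

\paragraph{Step 3: selection.}
Return a map $\widehat T\in\C$ that minimizes the maximum of $\widehat D^5(T;w1_{U^c})$ over the fine scales.

\section{Theory}\label{sec:theory}

Constants $c,C>0$ depend only on $d,p,\beta,\Lambda$, and $n$ is sufficiently large. All proofs are deferred to the appendices. We first settle the rigid problem.

\begin{theorem}[Rigid registration]\label{thm:rigid}
Let $d\ge1$, $1\le p\le2$ and $\varepsilon=n^{-\min\{1/(2p),\,3/(2d)\}}$. Then
\[
c\,\varepsilon\le\mathcal R_p(n,\mathcal O^d)\le\varepsilon(\log n)^C.
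\]
Step 1 attains the upper bound in polynomial time. Its bound on $\ep W_p(\widehat T_\#\mu,\nu)$ also holds if we assume only that $\nu$ is a law on the unit ball with $W_\infty(T^*_\#\mu,\nu)\le\varepsilon n^{-1/4}\log^3n$.
\end{theorem}

The last assertion covers the error made in embedding a network. Recall that a random dot product graph joins nodes $i$ and $j$ with probability $x_i^Tx_j$, independently given the latent positions.

\begin{corollary}[Low-rank networks]\label{cor}
Consider two independent random dot product graphs, each with $2n$ nodes whose latent positions are drawn independently from a law $\mu$ on the unit ball. Suppose that $\int xx^Td\mu\succeq\lambda_0I$ for a fixed $\lambda_0>0$. In polynomial time one can embed $n$ nodes of each graph and compute $\widehat O\in\mathcal O^d$ such that the following holds with probability tending to one. For some $O_1,O_2\in\mathcal O^d$, every embedded node of graph $j$ lies within $n^{-1/2}\log^3n$ of $O_j$ times its latent position, and
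\[
W_2\big((\widehat OO_1)_\#\mu,\,(O_2)_\#\mu\big)\le n^{-\min\{1/4,\,3/(2d)\}}(\log n)^C.
\]
\end{corollary}

The corollary needs neither distinct eigenvalues nor a slope condition. We now state the main result.

\begin{theorem}[Nonparametric registration]\label{thm:smooth}
Let
\[
\gamma=\max\Big\{0,\ \frac{d+1}{\beta}-1\Big\},\qquad\varepsilon=n^{-3/(2d+\gamma)}.
\]
\begin{enumerate}
\item[(a)] If $d\ge3$ and $\beta>1$, then $\mathcal R_1(n,\T_\beta)\ge c\,\varepsilon$.
\item[(b)] If $d\ge4$ and $\beta\ge\max(d,12)$, then $\mathcal R_1(n,\T_\beta)\le\varepsilon(\log n)^C$, and Steps 1--3 attain this bound.
\end{enumerate}
In particular, for $d\ge11$, the rate $n^{-3/(2d)}$ is attainable over $\T_\beta$ up to logarithms if and only if $\beta\ge d+1$.
\end{theorem}

The lower bound $n^{-3/(2d)}$ already holds for the two-element class $\{x\mapsto x,\ x\mapsto-x\}$. Thus, for $d\ge4$ and $\beta\ge\max(d+1,12)$, every class between this one and $\T_\beta$ has the same minimax rate up to logarithms.

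\section{Discussions}

Our results concern the worst case over distributions. They are consistent with the faster estimation of the rotation that \citet{zhang} obtains for a fixed distribution under the Sharp Slope Condition. They improve the alignment of populations, and do not reduce the distance between individually matched points of two independent samples.

The proofs use the existence of $T^*$ only to show that some candidate has small discrepancies. The statistics therefore certify their own output. Whether or not the populations are matchable, with high probability any map that passes the screening, and in the smooth problem also has Step 3 value at most $n^2\varepsilon^d\ell^C$, aligns them at the stated rate.

Several questions remain. We have not determined the logarithmic factors, nor the nonparametric rate when $d\le3$ or $\beta<\max(d,12)$. For $4\le d\le10$ we know only that the critical smoothness lies between $d+1$ and $12$. Finally, our estimators are designed to establish rates. The rigid one takes time $n^{O(d^2)}$, and the nonparametric one searches a net of exponential size. It would be useful to know whether pooling can be built into a practical algorithm.

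\appendix

\section{Proofs of the upper bounds}\label{app:upper}

We write $a\lesssim b$ for $a\le\ell^Cb$, while $\asymp$ hides constants only. An event has \emph{high probability} if it fails with probability $O(n^{-2})$. There are $O(\ell)$ scales and the loss is bounded, so the exceptional events contribute $o(\varepsilon)$ to the risk.

\subsection{Preliminaries}

The kernel is bounded and symmetric, $\int|x-y|^2k_x(y)\,dm(y)\le Cr^2$, and $k_x\asymp k_{x'}$ when $|x-x'|\le r$. It also satisfies
\begin{gather}
|k_x-k_{x'}|\le C\min\{1,|x-x'|/r\}\,(k_x+k_{x'}),\label{k1}\\
k_{x'}(y')\ge(1+\delta)^{-d-3}k_x(y)\quad\text{if }|x'-y'|\le(1+\delta)|x-y|,\ \delta\ge0.\label{k2}
\end{gather}

\begin{lemma}\label{lem:transport}
For $1\le p\le2$ and every $T$,
\[
W_p(T_\#\mu,\nu)\le C\varepsilon+C\sum_r r\Big(\frac1n\int|F_T-G|\,dm\Big)^{1/p}.
\]
Moreover, at each scale and for every measurable set $B$,
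\begin{equation}\label{cs}
\Big(\int_B|F_T-G|\,dm\Big)^2\le D(T;w1_B)\,\{n+\ell\,m(B)\}.
\end{equation}
\end{lemma}

\begin{proof}
List the scales as $r_1<\cdots<r_J=1$. Let $K_j$ be the Markov kernel $x\mapsto k_x\,dm$ at scale $r_j$, and let $a_j=n^{-1}\int|F_T-G|\,dm$ at that scale. The kernels are convolutions, so they commute. Hence $\rho_j=(T_\#\mu-\nu)K_1\cdots K_j$ has total variation norm at most $a_j$.

Start particles from $T_\#\mu$ and from $\nu$, and move them by $K_1,K_2,\ldots$ in turn. After each move, stop the common part of the two moving measures and pair it off. The measures that continue after move $j$ are $\rho_j^+$ and $\rho_j^-$. Pair the final remainder arbitrarily. This couples the starting points. Move $j+1$ is made with probability at most $a_j$ and has conditional $L^p$ length at most $Cr_{j+1}$. The final remainder has mass at most $a_J$ and bounded cost. Minkowski's inequality gives the first claim.

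The second claim is the Cauchy--Schwarz inequality, since $\int\widehat G^0\,dm=n$.
\end{proof}

\begin{lemma}\label{lem:pilot}
With high probability, the following hold at every scale. We have $1/w\asymp\ell+G$. Every admissible $T$ satisfies $w(F_T+G)\lesssim1$. A net point $T^\circ$ nearest to $T^*$ is admissible, and
\begin{equation}\label{approx}
D(T^\circ;w)\lesssim\sqrt n\,(\varepsilon/r)^2.
\end{equation}
\end{lemma}

\begin{proof}
Bernstein's inequality gives $\ell+\widehat G^0\asymp\ell+G$ on the $r$-net of $\Omega$. This extends to all of $\Omega$, because the transforms change by a bounded factor over distance $r$.

Likewise $\ell+\widehat F_T^0\asymp\ell+F_T$ for all $T\in\N$. In the rigid problem this follows from a union bound. In the smooth problem it follows from the case $T=\mathrm{id}$, because \eqref{k2} gives $F_T\circ T\asymp F_{\mathrm{id}}$ and $\widehat F_T^0\circ T\asymp\widehat F^0_{\mathrm{id}}$. The claim about admissible maps follows.

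Finally, $W_\infty(T^\circ_\#\mu,\nu)\lesssim\eta_*$, also under the weaker assumption in Theorem~\ref{thm:rigid}. So $F_{T^\circ}\asymp G$, and $T^\circ$ is admissible. By \eqref{k1}, $|F_{T^\circ}-G|\lesssim(\eta_*/r)G$. Since $\int G^2w\,dm\le Cn$, we obtain \eqref{approx}.
\end{proof}

We work on this event from now on.

\begin{lemma}\label{lem:glz}
Let $(Z_i)_{i\le n}$ and $(Z_j')_{j\le n}$ be independent i.i.d.\ samples. Suppose that $|\kappa(z,z')|$, $n\ep|\kappa(z,Z')|$ and $n\ep|\kappa(Z,z')|$ are at most $t$ for all $z,z'$, and that $n^2\ep\kappa^2\le v$. Let $\kappa^\circ$ be $\kappa$ centered in each argument. For $h\ge1$, with probability at least $1-Ce^{-h}$,
\[
\Big|\sum_{i,j}\kappa^\circ(Z_i,Z_j')\Big|\le C\big(\sqrt{vh}+th^2\big).
\]
\end{lemma}

\begin{proof}
Theorem 3.3 of \citet{glz} bounds the sum, with this probability, by $C(a_1h^{1/2}+a_2h+a_3h^{3/2}+a_4h^2)$. Here $a_1^2=n^2\ep(\kappa^\circ)^2$, $a_2$ is $n$ times the $L^2$ operator norm of $\kappa^\circ$, $a_3^2$ is $n$ times the supremum of the second moment of $\kappa^\circ$ with either argument fixed, and $a_4=\|\kappa^\circ\|_\infty$. We have $a_1^2\le v$ and $a_3,a_4\le Ct$. Schur's test gives $a_2\le t$.
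\end{proof}

Put $V=\min(n,r^{-d})$. In the smooth problem also put $s=d/\beta$ and $t_\eta=\min(1,\eta/r)$. Every $\eta$-separated subset of $\T_\beta$ has at most $\exp(C\eta^{-s})$ elements \citep{kt}. For a weight $u$, define
\[
v(T,T')=\max_{\rho\in\{T_\#\mu,\ T'_\#\mu,\ \nu\}}\ n^2\iint\langle k_{Tx}-k_{T'x},\,k_z\rangle_u^2\,d\mu(x)\,d\rho(z).
\]

\begin{lemma}[Uniform concentration]\label{lem:conc}
Let a weight $0\le u\le w$ and a set $\mathcal S$ of admissible maps be determined by the batches before $a$. With high probability, all $T\in\mathcal S$ satisfy
\[
|\widehat D^a(T;u)-D(T;u)|\le\tfrac12D(T;u)+\ell^C\Delta.
\]
In the rigid problem $\Delta=\sqrt V$. In the smooth problem
\[
\Delta=\sqrt V+\max_\eta\sqrt{v_\eta\,\eta^{-s}}+\Delta_0,\qquad
\Delta_0=\eta_*^{-s}+\max_\eta t_\eta\,\eta^{-2s}.
\]
Here $\eta$ ranges over the powers of two in $[\eta_*/2,\,2\operatorname{diam}\Omega]$, and $v_\eta$ is the maximum of $v(T,T')$ over pairs in $\mathcal S$ at distance at most $\eta$. One always has $v_\eta\lesssim t_\eta^2V$.
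\end{lemma}

\begin{proof}
Let $\xi_T^a=\widehat F_T^a-F_T$ and $\zeta_T^a=\xi_T^a-(\widehat G^a-G)$. Then
\[
\widehat D^a(T;u)-D(T;u)=\langle F_T-G,\,\zeta_T^a+\zeta_T^{a+1}\rangle_u+Q(T),\qquad
Q(T)=\langle\zeta_T^a,\zeta_T^{a+1}\rangle_u.
\]
The linear term is a sum of independent centered variables, each bounded by $2\sup u|F_T-G|\lesssim1$. By Jensen's inequality its variance is at most
\[
2\int(F_T-G)^2u^2(F_T+G)\,dm\lesssim D(T;u).
\]
Bernstein's inequality and a union bound make it at most $\frac12D(T;u)+\ell^C(1+\log|\N|)$ in absolute value.

The term $Q(T)$ is a signed sum of four statistics of the form in Lemma~\ref{lem:glz}. Their kernel is $\kappa(z,z')=\langle k_z,k_{z'}\rangle_u$, and each argument has law $T_\#\mu$ or $\nu$. Since $u(F_T+G)\lesssim1$, that lemma applies with $t\lesssim1$. Jensen's inequality gives $\kappa^2\le C\int k_zk_{z'}u^2\,dm$, so
\[
n^2\ep\kappa^2\le C\int(F_T+G)^2u^2\,dm\lesssim V.
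\]
Thus $|Q(T)|\lesssim\sqrt V$ for any fixed collection of polynomially many maps. This proves the rigid case.

In the smooth case, write
\[
Q(T)-Q(T')=\langle\xi_T^a-\xi_{T'}^a,\,\zeta_T^{a+1}\rangle_u+\langle\zeta_{T'}^a,\,\xi_T^{a+1}-\xi_{T'}^{a+1}\rangle_u.
\]
This is a signed sum of four statistics whose kernels appear in the definition of $v(T,T')$. Suppose $T,T'$ are within $\eta$. By \eqref{k1} and the estimates just made, Lemma~\ref{lem:glz} applies with $t\lesssim t_\eta$, and $v(T,T')\lesssim t_\eta^2V$.

For each $\eta$ choose a maximal $\eta$-separated subset of $\mathcal S$. The coarsest is a single map and the finest is $\mathcal S$. Link each map at level $\eta/2$ to a map within $\eta$ at level $\eta$. Apply Lemma~\ref{lem:glz} to all these links with $h=C(\eta^{-s}+\ell)$, and sum over the $O(\ell)$ levels.
\end{proof}

\subsection{The rigid problem}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rigid}]
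We claim that $\sqrt V+\sqrt n(\varepsilon/r)^2\le Cb_r$. It suffices to bound each of
\[
n\,r^{-d/2},\qquad\sqrt n\,r^{-d},\qquad n^{3/2}(\varepsilon/r)^2,\qquad\sqrt n\,(\varepsilon/r)^2r^{-d}
\]
by $n^2(\varepsilon/r)^{2p}$. These are comparisons between powers of $r$, so we need only check the endpoints. At $r=\varepsilon$ they follow from $\varepsilon^{-d}\le n^{3/2}$. At $r=1$ they follow from $\varepsilon^{2p}\ge1/n$ and its consequence $\varepsilon^{2p-2}\ge n^{-1/2}$.

By \eqref{approx} and Lemma~\ref{lem:conc}, we have $T^\circ\in\C$ if $C_0$ is large enough, and every $T\in\C$ has $D(T;w)\lesssim b_r$. Lemma~\ref{lem:transport} then gives $W_p(T_\#\mu,\nu)\lesssim\varepsilon$.

The net has $n^{O(d^2)}$ elements. The integrands in $\widehat D^1$ have polynomially bounded Lipschitz constants, so Riemann sums evaluate the statistics to within $1$ in polynomial time. This error is absorbed by the threshold.
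\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In each graph, use $n$ nodes as references. Let $\mathbf X$ be their matrix of latent positions and $\widehat{\mathbf X}$ the adjacency spectral embedding of their subgraph. With probability tending to one, $\|\widehat{\mathbf X}-\mathbf XO_j^T\|_F=O(\ell^2)$ for some orthogonal $O_j$ \citep{athreya}. The moment assumption then shows that the pseudoinverse $\widehat{\mathbf X}^+$ has norm $O(n^{-1/2})$.

Consider another node, with latent position $x$ and vector $\mathbf a$ of edges to the references. Following \citet{levin}, embed it at $\widehat{\mathbf X}^+\mathbf a$, and then project onto the unit ball. Since $\ep(\mathbf a\mid x,\mathbf X)=\mathbf Xx$, Hoeffding's inequality places this point within $O(\ell^2/\sqrt n)$ of $O_jx$, except with probability $n^{-10}$.

Given the references, the embedded points form two independent i.i.d.\ samples. For the analysis, replace each exceptional point by $O_jx$. This changes the data with probability $o(1)$. The resulting laws are within $W_\infty$ distance $O(\ell^2/\sqrt n)$ of $(O_j)_\#\mu$. For $p=2$ we have $\varepsilon n^{-1/4}\ge n^{-1/2}$, so Theorem~\ref{thm:rigid} applies. Markov's inequality and the triangle inequality finish the proof.
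\end{proof}

\subsection{The smooth problem}

Assume $d\ge4$ and $\beta\ge\max(d,12)$. Then
\begin{equation}\label{numbers}
s\le1,\qquad\varepsilon\ge n^{-3/(2d)},\qquad H\le n^{1/8},\qquad\eta_*^{-s}=Hn^{s/4}\le n^{3/8}.
\end{equation}
The quantity $t_\eta\eta^{-2s}$ is at most $H^2$ for $\eta\ge\varepsilon$, and at most $(\eta/\varepsilon)^{1-2s}H^2$ for $\eta<\varepsilon$. Hence $\Delta_0\le C\sqrt n$. If $d\in\{4,5\}$, then $s\le1/2$ and $\Delta_0\le Cn^{1/4}$. Since $n\varepsilon^2\ge n^{1-3/d}$, in all cases
\begin{equation}\label{delta0}
\Delta_0\le C\min(\sqrt n,\,n\varepsilon^2).
\end{equation}

We first analyze the screening. With $v_\eta\lesssim t_\eta^2V$, Lemma~\ref{lem:conc} gives $\Delta\lesssim\sqrt{Vr^{-s}}+\Delta_0$. At fine scales this is $\lesssim\sqrt{nH}=b_r$. At the other scales $b_r\asymp n(\varepsilon/r)^2$ and $\sqrt{Vr^{-s}}=r^{-(d+s)/2}$. Checking $r=1$ and $r=n^{-1/d}$ shows that again $\Delta\lesssim b_r$. Together with \eqref{approx}, this gives, with high probability,
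\begin{equation}\label{screen}
T^\circ\in\C,\qquad D(T;w)\lesssim b_r\quad\text{for all }T\in\C\text{ and all scales}.
\end{equation}
The next lemma is the main step of the proof.

\begin{lemma}[Variance reduction]\label{lem:pool}
Fix a fine scale and let $u=w1_{U^c}$. Then $m(U)\le CnH^2$. With high probability, every close pair at distance $\eta$ satisfies
\[
v(T,T')\lesssim nt_\eta/L.
\]
\end{lemma}

\begin{proof}
Condition on batches $0,1,2$, and assume \eqref{screen}. Write $t=t_\eta$.

\emph{(i) Orbits are nearly straight.} The interpolation inequality for H\"older norms gives $\|DT-DT'\|_\infty\le C\eta^{1-1/\beta}$. So $S=\mathrm{id}+\psi$, where $\psi:\Omega\to\R^d$ satisfies $|\psi|\le\eta$ and is $\delta$-Lipschitz with $\delta=C\eta^{1-1/\beta}$. Choose $c_0$ so that $L\delta\le1/\{10(d+3)\}$ and $L\eta\le1/2$. For $0\le j\le L$, the Jacobian determinant of $S^j$ is then at least $1/2$, and
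\[
|\psi(S^jy)-\psi(y)|\le\{(1+\delta)^j-1\}\,|\psi(y)|\le|\psi(y)|/2.
\]
The orbit segment is too short to wrap around the torus. Hence $|S^iy-S^jy|\ge|i-j|\,|\psi(y)|/2$ for $0\le i,j<L$.

Let $\tau=\min(1,|\psi|/r)$, so that $\tau\le t$. If $S^iy$ is the point of the segment nearest to $z$, then $|S^jy-z|\ge|i-j|\,|\psi(y)|/4$. Therefore
\begin{equation}\label{spread}
\sum_{j<L}k_z(S^jy)\le C/\tau(y)\qquad\text{for all }y,z.
\end{equation}

\emph{(ii) The set $U$ is small and almost contains every $A_{T,T'}$.} The Jacobian bound gives $\int\overline G\,dm\le2n$, so $m(A_{T,T'})\le2nH$. The initial set has measure at most $n$. Hence $m(U)\le CnH^2$.

The possible sets $A_{T,T'}\setminus U$ belong to a family determined before batch $4$, with log-cardinality at most $CH\eta_*^{-s}\le C\sqrt n$. For a fixed set, the integral of $\widehat G^4$ is a sum of $n$ independent variables in $[0,1]$. Chernoff's bound and the stopping rule give, with high probability and for all close pairs,
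\begin{equation}\label{cover}
\int_{A_{T,T'}\setminus U}G\,dm\le Cn/H.
\end{equation}

\emph{(iii) Mass persists along orbits.} Let $g=\min(G,1)$ and $f_T=\min(F_T,1)$. Considering $G\le2$ and $G>2$ separately gives $(f_T-g)^2\le3(F_T-G)^2/(1+G)$. By Lemma~\ref{lem:pilot} and \eqref{screen},
\begin{equation}\label{trunc}
\int(f_T-g)^2\,dm\lesssim\sqrt{nH}\qquad(T\in\C).
\end{equation}
Since $T'=S\circ T$, inequality \eqref{k2} gives $f_{T'}(Sy)\ge(1+\delta)^{-d-3}f_T(y)$. Thus
\[
g(Sy)\ge(1+\delta)^{-d-3}g(y)-e(y),\qquad e=|f_T-g|+|f_{T'}-g|\circ S.
\]
Let $\bar e=\sum_{j<L}e\circ S^j$. Iterating, and using the Jacobian bound, we obtain
\begin{equation}\label{persist}
g(S^jy)\ge\tfrac12g(y)-\bar e(y)\quad(0\le j<L),\qquad
\int\bar e^{\,2}\,dm\lesssim L^2\sqrt{nH}\le n/L.
\end{equation}
The last inequality holds because $L\le H\le n^{1/8}$.

\emph{(iv) Pooling finds this mass.} Let
\[
\Gamma=\{y:\ L\tau(y)g(y)\ge\ell^2,\ \ \bar e(y)\le g(y)/4\}.
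\]
Fix $y\in\Gamma$. By \eqref{spread}, $\overline G(y)$ is a sum of independent nonnegative variables bounded by $C/\{L\tau(y)\}$. By \eqref{persist}, its mean is at least $g(y)/4$. Chernoff's bound gives $\mathbb P\{\overline G(y)<g(y)/8\}\le e^{-c\ell^2}$. Hence
\[
I=\int_\Gamma(g-8\overline G)_+\,dm
\]
has mean at most $ne^{-c\ell^2}\le1$. Changing one observation of batch $3$ changes $I$ by at most a constant. McDiarmid's inequality and a union bound over all pairs give $I\lesssim(n\eta_*^{-s})^{1/2}\le n/H$ with high probability.

On $\Gamma\setminus A_{T,T'}$ we have $\overline G<1/H\le g/\ell^2$, and so $g\le2(g-8\overline G)_+$. Together with \eqref{cover}, this shows that $\int_{\Gamma\setminus U}g\,dm\lesssim n/H$. Outside $\Gamma$ we have $\tau^2g^2\le t\ell^2g/L+16t^2\bar e^{\,2}$. Since $g\le1$ and $\int g\,dm\le n$, we conclude that
\begin{equation}\label{key}
\int_{U^c}\tau^2g^2\,dm\lesssim nt/L.
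\end{equation}

\emph{(v) The variance.} We have $\min(1,|Tx-T'x|/r)=\tau(Tx)\le2\tau(T'x)$. By \eqref{k1} and the boundedness of the kernel,
\[
\langle k_{Tx}-k_{T'x},\,k_z\rangle_u^2\le C\sum_{x'\in\{Tx,\,T'x\}}\tau(x')^2\int k_{x'}k_zu\,dm.
\]
Inside the integral use $\tau(x')^2\le\tau(y)^2+2t\delta|x'-y|/r$. Integrating over $x$ and $z$, and using $u(F_T+F_{T'}+G)\lesssim1$ for the second term, gives
\[
v(T,T')\lesssim\int_{U^c}\tau^2(F_T+F_{T'}+G)^2\,dm+nt\delta.
\]
Outside $U$ we have $w\ge1/(2\ell)$. So there $F_T\lesssim f_T$, $F_{T'}\lesssim f_{T'}$ and $G\lesssim g$, by Lemma~\ref{lem:pilot}. Now \eqref{trunc} and \eqref{key} yield
\[
v(T,T')\lesssim nt/L+t^2\sqrt{nH}+nt\delta\lesssim nt/L.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}(b)]
Fix a fine scale, and apply Lemma~\ref{lem:conc} with $a=5$, $\mathcal S=\C$ and $u=w1_{U^c}$. Lemma~\ref{lem:pool} gives
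\[
v_\eta\lesssim nt_\eta\,(\eta^{1-1/\beta}+1/H).
\]
Pairs that are not close also obey this bound, because their distance is at least a constant and their variance is $\lesssim n$.

For $\eta\ge\varepsilon$ we have $\eta^{-s}\le H$ and $\eta^{1-1/\beta-s}\le C\varepsilon^{-\gamma}$. For $\eta<\varepsilon$ we have $t_\eta\eta^{-s}\le H$, since $s\le1$, and $H\eta^{1-1/\beta}\le\varepsilon^{-\gamma}$. In both cases $v_\eta\eta^{-s}\lesssim n\varepsilon^{-\gamma}$. With \eqref{delta0} and the definition of $\varepsilon$, this gives
\[
\Delta\lesssim\sqrt{n\varepsilon^{-\gamma}}=n^2\varepsilon^d.
\]
The candidate $T^\circ$ has $D(T^\circ;u)\lesssim\sqrt n\le n^2\varepsilon^d$. So the minimizer in Step 3 satisfies $D(\widehat T;w1_{U^c})\lesssim n^2\varepsilon^d$ at every fine scale.

It remains to bound the terms in Lemma~\ref{lem:transport}. By \eqref{screen} and \eqref{cs}, each scale that is not fine contributes $\lesssim\varepsilon$. At a fine scale $n\le r^{-d}$, so \eqref{cs} gives
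\[
\frac rn\int_{U^c}|F_{\widehat T}-G|\,dm\lesssim r(\varepsilon/r)^{d/2}\le\varepsilon.
\]
On $U$ we use \eqref{screen} and the inequality $r\min(x,r^{-d})^{1/2}\le x^{1/2-1/d}$:
\[
\frac rn\int_U|F_{\widehat T}-G|\,dm
\lesssim\frac rn\,(nH)^{1/4}\min(nH^2,r^{-d})^{1/2}
\le n^{-\frac14-\frac1d}H^{\frac54-\frac2d}
\le n^{-\frac3{32}-\frac5{4d}}\le\varepsilon.
\]
Summing over the scales completes the proof.
\end{proof}

\section{Proofs of the lower bounds}

Both theorems rest on the following construction.

\begin{lemma}\label{lem:lower}
Let $N$ points of the domain, at mutual distances at least $\epsilon$, be divided into $J$ groups of equal size. Let each group be divided into cycles of length $L\ge2$. Suppose that for each $\theta\in\{0,1\}^J$ there is a map $T_\theta\in\T$ that fixes the points of group $i$ if $\theta_i=0$, and advances each of its cycles by one step if $\theta_i=1$. Suppose also that $N$ and $1/\epsilon$ are polynomially bounded in $n$, and that
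\[
nL\le c_1N,\qquad n^3L\le c_1N^2J
\]
for a sufficiently small absolute constant $c_1$. Then $\mathcal R_1(n,\T)\ge\epsilon/200$.
\end{lemma}

\begin{proof}
\emph{The prior.} Let $\lambda=2n/N$ and $q=\lambda L\le2c_1$. Independently declare each cycle \emph{heavy} with probability $q$, and \emph{light} otherwise. Give each point $z$ an independent uniform sign $\sigma_z$. Define a measure by $M(z)=1/L$ on heavy cycles and $M(z)=\lambda(1+\sigma_z)$ on light cycles, and let $\mu=M/|M|$. Draw $\theta$ uniformly, and observe independent Poisson processes with intensities $M$ and $(T_\theta)_\#M$.

The total mass $|M|$ is a sum of independent variables in $[0,1]$ with mean $2n(2-q)$. Except with probability $O(e^{-cn})$, it lies in $[2n,5n]$ and both processes have at least $n$ points. Apply an estimator with maximal risk $\mathcal R$ to $n$ randomly chosen points of each process. This gives a map $\widehat T$ with
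\begin{equation}\label{poisson}
\ep\big\{|M|\,W_1(\widehat T_\#\mu,(T_\theta)_\#\mu)\big\}\le5n\mathcal R+CNe^{-cn}.
\end{equation}

\emph{The bits are hidden.} The $2L$ counts observed on a cycle of group $i$ have law $qP_*+(1-q)P_{\theta_i}$. Here $P_*$ is a product of Poisson$(1/L)$ laws, and $P_0,P_1$ are the two laws for a light cycle. For Poisson products with mean vectors $\mathbf u,\mathbf u'$, summing over the counts gives
\[
\sum\frac{\mathrm{Poi}(\mathbf u)\,\mathrm{Poi}(\mathbf u')}{P_*}=\exp\big(L\,\mathbf u^T\mathbf u'-|\mathbf u|_1-|\mathbf u'|_1+2\big).
\]
Take independent sign vectors $\sigma,\sigma'$ indexed by $\mathbb Z/L\mathbb Z$, and set
\[
\alpha=L\lambda^2\sum_j\sigma_j\sigma_j',\qquad\alpha'=L\lambda^2\sum_j\sigma_j\sigma_{j-1}'.
\]
Both are at most $q^2$ in absolute value. The identity above gives
\[
\sum P_0^2/P_*=\sum P_1^2/P_*=\ep\,\omega e^{2\alpha},\qquad\sum P_0P_1/P_*=\ep\,\omega e^{\alpha+\alpha'},
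\]
where $0<\omega\le C$ depends only on $\sum_j\sigma_j$ and $\sum_j\sigma_j'$. Shifting $\sigma'$ shows that $\ep\,\omega e^{2\alpha}=\ep\,\omega e^{2\alpha'}$. Therefore
\[
\sum\frac{(P_0-P_1)^2}{P_*}=\ep\,\omega(e^\alpha-e^{\alpha'})^2\le C\,\ep(\alpha-\alpha')^2=2Cq^4/L.
\]
Both mixtures dominate $qP_*$, so their squared Hellinger distance is at most $Cq^3/L$. A group has $N/(JL)$ independent cycles. Flipping $\theta_i$ thus moves the law of the data by a squared Hellinger distance of at most $Cn^3L/(N^2J)$. For small $c_1$, the total variation distance is at most $1/4$.

\emph{A hidden bit forces a loss.} Call a cycle \emph{empty} if neither process has a point in it. This has probability at least $(1-q)e^{-4q}\ge3/4$. Given $\theta$ and the data, an empty cycle is light with probability at least $1/2$.

Condition also on the types of all cycles. The signs on empty light cycles are independent of each other and of the remaining signs. Each has odds $e^{-4\lambda}$, and so has variance at least $1/2$. Let $\tilde\sigma_z$ be half of the conditionally centered sign, and define
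\[
\varphi(y)=\sum_{z\text{ in empty light cycles}}\tilde\sigma_z\,\big(\epsilon/2-|y-T_\theta z|\big)_+.
\]
This function is 1-Lipschitz. Hence the random variable in \eqref{poisson} is at least
\[
\sum_zM(z)\{\varphi(T_\theta z)-\varphi(\widehat Tz)\}.
\]
In its conditional expectation, only the covariance of $M(z)$ with $\tilde\sigma_z$ survives, and this covariance is at least $\lambda/4$. Averaging over the types, the left side of \eqref{poisson} is at least
\[
\frac\lambda8\sum_z\ep\Big[1\{\text{the cycle of }z\text{ is empty}\}\,\min\big(\epsilon/2,\,|\widehat Tz-T_\theta z|\big)\Big].
\]
The two possible values of $T_\theta z$ are at least $\epsilon$ apart, so the two corresponding minima add up to at least $\epsilon/2$. By the total variation bound, each expectation is at least $(\epsilon/4)(3/4-1/4)=\epsilon/8$. The display is therefore at least $n\epsilon/32$, and \eqref{poisson} gives the claim.
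\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rigid}]
Apply Lemma~\ref{lem:lower} to the nonzero points of $\epsilon\mathbb Z^d$ in the unit ball, with $J=1$, cycles $\{z,-z\}$, and the maps $\pm\mathrm{id}$. Since $N\asymp\epsilon^{-d}$, its conditions hold when $\epsilon$ is a small multiple of $n^{-3/(2d)}$. As $W_p\ge W_1$, we obtain $\mathcal R_p\ge cn^{-3/(2d)}$.

Next let $\mu$ put masses $1/2\pm c/\sqrt n$ on two antipodal unit vectors. For small $c$, the laws of the data under $T^*=\mathrm{id}$ and $T^*=-\mathrm{id}$ are within total variation distance $1/2$. The two targets are at $W_p$ distance of order $n^{-1/(2p)}$. Le Cam's two-point argument gives $\mathcal R_p\ge cn^{-1/(2p)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}(a)]
The maps $\pm\mathrm{id}$ belong to $\T_\beta$, so the preceding proof covers $\beta\ge d+1$. Suppose $1<\beta<d+1$.

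For small $\varrho$, place $J\asymp\varrho^{-d}$ balls of radius $\varrho$ in $\Omega$, with gaps of at least $\varrho$ between them. Let $L=\lceil C_1\varrho^{1-\beta}\rceil$. Fix a smooth function $\chi$ equal to $1$ on $[0,1/2]$ and to $0$ on $[3/4,\infty)$. In coordinates centered at a ball, its \emph{vortex} rotates the first two coordinates of $x$ through the angle $2\pi\chi(|x|/\varrho)/L$. Its inverse rotates through the opposite angle.

Let $T_\theta$ be the vortex on each ball with $\theta_i=1$, and the identity elsewhere. The derivatives of $T_\theta-\mathrm{id}$ of order $j$ are $O(\varrho^{1-j}/L)$. Hence $\|DT_\theta-I\|_{C^{\beta-1}}\le C\varrho^{1-\beta}/L$, and $T_\theta\in\T_\beta$ if $C_1$ is large.

In each ball take the points
\[
\big(a\cos(2\pi j/L),\ a\sin(2\pi j/L),\ x'\big),\qquad j\in\mathbb Z/L\mathbb Z,
\]
where $(a,x')$ ranges over a grid of mesh $\varrho/L$ with $\varrho/8\le a\le\varrho/4$ and $|x'|\le\varrho/4$. The vortex advances $j$ by one. The points are separated by $\epsilon=\varrho/(2L)\asymp\varrho^\beta$, and
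\[
N\asymp JL^d\asymp\epsilon^{-d},\qquad J/L\asymp\varrho^{\beta-d-1}\asymp\epsilon^{-\gamma}.
\]
Choose $\varrho^\beta$ to be a small multiple of $n^{-3/(2d+\gamma)}$. Then $n^3L\le c_1N^2J$. Also $nL/N\asymp\epsilon^{(d-2)(1-1/\beta)/3}$, which tends to zero because $d\ge3$. Lemma~\ref{lem:lower} completes the proof.
\end{proof}

\end{document}
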